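# The Smoothness Threshold for Equivalence between a Scalar Markov Trajectory and Independent Pairs

Claude

*Autonomous unpublished manuscript*

**Abstract**

A bivariate distribution can be observed through T independent pairs, or through T transitions of the stationary Markov process that it generates. We study when the two samples carry asymptotically the same information, in Le Cam's sense. For Hölder balls of copula densities bounded away from zero, with exponents $s_1,s_2\in(0,1]$ in the two arguments and known uniform margins, they do so if and only if $\max(s_1,s_2)>1/2$. On none of these balls is either sample equivalent to the Gaussian white noise model. The proof constructs explicit randomizations that turn each sample into the other, with the same sample size and a vanishing error in total variation. They apply to geometrically mixing scalar processes whose transition law is Hölder of order above 1/2 in the lagged value, for the chi-square distance, and satisfies weak regularity and tail conditions in the current value. For such processes with an unknown margin, T pairs are equivalent to the trajectory together with T−1 draws from the margin.

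**Keywords:** Nonlinear Dependence, Copula, Markov Process, Le Cam Distance, Predetermined Regressor.

**JEL classification:** C14, C22, C44.

## 1 Introduction

The same bivariate law is often used under different sampling schemes. It may describe:

i) two risks observed on independent units, such as the times to default of pairs of firms;

ii) consecutive values of one series, such as intertrade durations;

iii) a response and a regressor which reacts to earlier responses.

Gagliardini and Gouriéroux (2005) study i) and ii) side by side, for densities indexed by one-dimensional functional parameters. They find the same limit theory for their estimator in both frameworks, and the same form of efficiency bound for linear forms. One only has to replace the joint information operator by the conditional one, and for a copula with known margins these operators coincide.

This parallel raises a broader question. Is there any inference problem for which a trajectory is better, or worse, than independent pairs? The answer matters because much of nonparametric theory is developed for independent data and then extended to time series one result at a time. Equality of information operators does not settle it, since they only describe perturbations of order $T^{-1/2}$ in fixed directions.

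In this paper we answer the question for scalar processes in terms of Le Cam's distance, which covers all decision problems with bounded loss. There are three findings.

First, under Assumptions A.1–A.3 below and with a known margin, a trajectory of T transitions can be randomized into T independent pairs, and conversely. The error vanishes in total variation. The randomizations depend neither on the model nor on its smoothness. Thus every estimator, test or confidence set for one scheme has a randomized counterpart for the other with the same asymptotic behaviour. For an unknown margin we identify what the trajectory lacks: one sample from the margin.

Second, the smoothness requirement is exact. On Hölder balls of copula densities bounded away from zero, equivalence holds if one of the two exponents exceeds 1/2, however small the other positive exponent is. If neither does, each scheme is strictly better than the other in some decision problem.

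Third, the equivalence is not a consequence of the white noise approximation, which fails even for Lipschitz copula densities.

It has long been known that particular smoothers behave under weak dependence as they do under independence (Robinson, 1983; Neumann, 1998; Neumann and Kreiss, 1998). At the level of experiments, the closest result that we know is due to Grama and Neumann (2006). They prove that the autoregression $X_t=m(X_{t-1})+\varepsilon_t$, with a known error density, is equivalent to a regression model. Their result is local in $m$ and requires smoothness above 5/2. Here the whole transition law is unknown and the equivalence is global. For independent data, Gaussian equivalence is developed by Brown and Low (1996), Nussbaum (1996), Brown et al. (2002), Reiß (2008), Ray and Schmidt-Hieber (2018) and Jirak et al. (2026), among others.

Our proof borrows four ideas.

- A few synthetic observations can be hidden among many real ones (Le Cam, 1974; Low and Zhou, 2007; Axelrod et al., 2020).
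- A finite Markov chain can be represented by independent stacks of transitions (Billingsley, 1961). Daskalakis et al. (2018) use this device to extract independent transitions from a longer trajectory.
- Our allocation rule is related to dyadic transport (Ajtai et al., 1984) and to online stochastic matching (Gupta et al., 2019).
- The lower bounds adapt the selection problem of Brown and Zhang (1998).

The new step is to remove feedback without reducing the sample size. We cut the data into $O(\log T)$ conditionally exogenous batches and correct their imbalances at all scales at once.

Section 2 defines the experiments and gives examples. Section 3 states the equivalence and its threshold. Section 4 describes the conversion, in the general setting iii). Section 5 concludes, and the Appendices contain the proofs.

## 2 Two sampling schemes for nonlinear dependence

### 2.1 The experiments

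Let $(X_t)$ be a stationary Markov process on $(0,1)$, with marginal c.d.f. $F$. Its transition law $Q_y$ has density $q(x\mid y)$. Given a family of such processes, we consider four experiments.

i) In $\mathcal M_T$ we observe $X_0,\dots,X_T$.

ii) In $\mathcal P_T$ we observe T independent pairs $(Y_t,X_t)$, where $Y_t\sim F$ and $X_t\mid Y_t\sim Q_{Y_t}$.

iii) In $\mathcal M_T^+$ we observe $X_0,\dots,X_T$ and, independently, T−1 independent draws from $F$.

iv) In $\mathcal R_T$ we observe $X_0,\dots,X_m$, where $m=\lceil T/\log T\rceil$, and then $T-m$ conditionally independent pairs. In each pair the regressor $Y$ is uniform on $\{X_1,\dots,X_m\}$ and the response has law $Q_Y$.

Write $\mathrm{TV}(P,P')=\sup_E|P(E)-P'(E)|$. For experiments $\mathcal E=(P_\theta)$ and $\mathcal E'=(P'_\theta)$, the deficiency and Le Cam's distance are:

$$\delta(\mathcal E,\mathcal E')=\inf_{\mathsf K}\sup_\theta \mathrm{TV}(\mathsf KP_\theta,P'_\theta),\qquad \Delta(\mathcal E,\mathcal E')=\max\{\delta(\mathcal E,\mathcal E'),\delta(\mathcal E',\mathcal E)\},$$

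where $\mathsf K$ ranges over Markov kernels. We use the divergence $\chi^2(P\Vert P')=\int(dP/dP'-1)^2dP'$, which is infinite unless $P\ll P'$.

### 2.2 Assumptions

Fix $s>1/2$, $\alpha>0$, $\rho\in(0,1)$ and $R\ge1$.

**Assumption A.1:** *The β-mixing coefficients satisfy $\beta(k)\le R\rho^k$.*

**Assumption A.2:** *Whenever $|F(y)-F(y')|\le 1/R$:*
$$\chi^2(Q_{y'}\Vert Q_y)\le R\,|F(y)-F(y')|^{2s}.$$

**Assumption A.3:** *For all $y$ and all $\eta\in(0,1/2)$, we have $Q_y([\eta,1-\eta])\ge1-R\eta^\alpha$ and:*
$$|q(x\mid y)-q(x'\mid y)|\le R\eta^{-R}|x-x'|^\alpha,\qquad x,x'\in[\eta,1-\eta].$$

The exponent $\alpha$ may be arbitrarily small. The density may vanish, and it may be unbounded near the boundary. We require no parameterization and no invertible information operator.

### 2.3 Examples

**i) Unconstrained copulas**

Fix $c_0\in(0,1)$ and $R_0>0$. For $s_1,s_2\in(0,1]$, let $\mathcal C(s_1,s_2)$ be the set of copula densities $c\ge c_0$ such that:
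$$|c(x,y)-c(x',y')|\le R_0\left(|x-x'|^{s_1}+|y-y'|^{s_2}\right).$$
Here $F$ is uniform and $q(x\mid y)=c(x,y)\le 1+2R_0$. The lower bound gives Doeblin's condition, hence A.1. Assumption A.3 holds with $\alpha=s_1$. If $s_2>1/2$, Assumption A.2 holds with $s=s_2$.

**ii) Finite canonical decomposition**

Let $c(x,y)=1+\sum_{j\le J}\lambda_j\varphi_j(x)\psi_j(y)\ge c_0$. This is a special case of i) when the directions $\psi_j$ are Hölder of order above 1/2 and the $\varphi_j$ are Hölder of any positive order.

**iii) Proportional hazard**

The dynamic proportional hazard copula of Gagliardini and Gouriéroux (2005) is:
$$c(x,y)=a(y)h_0(x)e^{-a(y)H_0(x)},\qquad H_0^{-1}(z)=1-\int_0^1e^{-za(v)}dv,\qquad h_0=H_0'.$$
It satisfies A.1–A.3 when $a$ is positive and Hölder of order $s\in(1/2,1]$ on $[0,1]$ (see Appendix 1).

## 3 Equivalence of the two frameworks

### 3.1 The main result

**Proposition 1:** *Consider a family satisfying Assumptions A.1–A.3 with common constants. There exist $C,\kappa>0$, depending only on these constants, such that:*

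*i) $\Delta(\mathcal M_T^+,\mathcal P_T)\le Ce^{-\kappa\sqrt{\log T}}$;*

*ii) $\Delta(\mathcal M_T,\mathcal R_T)\le Ce^{-\kappa\sqrt{\log T}}$;*

*iii) if all members of the family have the same margin $F$, then $\Delta(\mathcal M_T,\mathcal P_T)\le Ce^{-\kappa\sqrt{\log T}}$.*

*These bounds are achieved by kernels that depend only on T and, in iii), on $F$.*

*Proof.* See Appendix 2.4. ∎

Part i) extends to whole experiments the decomposition of joint Fisher information into conditional and marginal information. The marginal sample cannot be omitted in general. Indeed, when $Q_y$ does not depend on $y$, the pairs provide 2T draws from $F$ and the trajectory only T+1.

Part ii) needs neither a known margin nor additional data. After a vanishing fraction of the sample, the lagged value can be treated as a strictly exogenous regressor.

### 3.2 The threshold

**Proposition 2:** *Let the family be $\mathcal C(s_1,s_2)$, with $s_1,s_2\in(0,1]$. Then $\Delta(\mathcal M_T,\mathcal P_T)\to0$ if and only if $\max(s_1,s_2)>1/2$. If $\max(s_1,s_2)\le1/2$, both $\delta(\mathcal M_T,\mathcal P_T)$ and $\delta(\mathcal P_T,\mathcal M_T)$ have a positive lower limit.*

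*Proof.* See Appendices 2.4 and 3.1. ∎

At smoothness 1/2, details of the copula at scale $1/T$ start to matter. A trajectory learns about these details along a connected path, while independent pairs learn about them at unrelated places.

Let $\mathcal G_T$ be the white noise experiment $dZ=2\sqrt{Tc}\,dx\,dy+dW$ on $[0,1]^2$.

**Proposition 3:** *On every class $\mathcal C(s_1,s_2)$ with $s_1,s_2\in(0,1]$, both $\Delta(\mathcal P_T,\mathcal G_T)$ and $\Delta(\mathcal M_T,\mathcal G_T)$ have a positive lower limit.*

*Proof.* See Appendix 3.2. ∎

## 4 Conversion between sequential designs

### 4.1 The general result

From now on the response lies in $(0,1)^d$, and A.3 is understood with $[\eta,1-\eta]^d$. The regressor lies in a standard Borel space. A *design* $D$ specifies the law of each $Y_t$ given the earlier pairs $(Y_u,X_u)$, $u<t$. Given these pairs and $Y_t$, the response $X_t$ has law $Q_{Y_t}$. We denote by $P_D$ the law of the data. A Markov process corresponds to the rule $Y_t=X_{t-1}$.

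Let T be large, and set:
$$L=\log T,\qquad \Lambda=L^5,\qquad k_0=\lceil\sqrt L\,\rceil,\qquad \bar k=\lfloor\log_2(T/\Lambda)\rfloor.$$

A *tree* is a sequence of measurable partitions of the regressor space, at levels $k=k_0,\dots,\bar k$. Level $k$ has $2^k$ nonempty cells. For $k<\bar k$, each is the union of two cells of the next level, its children. Cells of level $k_0$ are called *roots*. For a cell $B$ of level $k$ we write $|B|=2^{-k}$. Let $\omega_k$ be numbers such that:
$$\chi^2(Q_{y'}\Vert Q_y)\le\omega_k\quad\text{whenever } y,y' \text{ lie in the same cell of level }k. \tag{1}$$

A sequence of regressors is *balanced* if, for every cell $B$ and every window of $\ell$ consecutive dates, the number $N(B)$ of visits to $B$ in that window satisfies:
$$\big|N(B)-\ell|B|\big|\le\Lambda\big(\sqrt{\ell|B|}+1\big). \tag{2}$$
Let $u(D)$ be the $P_D$-probability that the regressors are not balanced.

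**Proposition 4:** *For every tree and every design $D'$ of length T, there is a kernel $\mathsf K$, depending only on T, $d$, the tree and $D'$, with the following property. For every $Q$ satisfying A.3 and (1), every design $D$ of length T, and $T\ge T_0$:*
$$\mathrm{TV}(\mathsf KP_D,P_{D'})\le CL^7\Big(2^{-k_0}+\sum_{k=k_0}^{\bar k}2^k\omega_k\Big)^{1/2}+CL\,[u(D)+u(D')].$$
*The constants $C$ and $T_0$ depend only on $d$, $\alpha$ and $R$.*

*Proof.* See Appendix 2.3. ∎

The kernel does not depend on $D$, so the feedback that produced the data need not be known.

We first describe the conversion when pilot laws $\widehat Q_B$ are given, one for each root, such that:
$$\chi^2(\widehat Q_B\Vert Q_y)\le r\quad\text{for all roots } B\text{ and all }y\in B. \tag{3}$$
We use the notation:
$$\gamma=2^{k_0}r+\sum_{k=k_0}^{\bar k}2^k\omega_k,\qquad M=(2000\Lambda)^2,\qquad k(n)=\lfloor\log_2(n/M)\rfloor .$$
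Note that $k(n)\le\bar k$ for $n\le2T$.

### 4.2 Serving a design from a stock

A *stock* is a finite set of independent responses $\xi_i\sim Q_{y_i}$, called items, at fixed regressors $y_i$. Let $S(B)$ be the number of $y_i$ in $B$. The stock is *$n$-uniform* if:
$$\big|S(B)-n|B|\big|\le20\Lambda\sqrt{n|B|}\quad\text{for all cells of levels }k_0,\dots,k(n). \tag{4}$$
This condition is empty when $k(n)<k_0$.

We simulate a target design in stages. Each regressor is drawn from the rule of that design, given the output so far, and a response must then be supplied. Suppose that $n$ dates remain and that the remaining stock is $n$-uniform.

If $k(n)<k_0$, each remaining response is drawn from the pilot law of the root containing its regressor.

Otherwise the stage lasts $\ell=\lceil n/2\rceil$ dates. Put $k=k(n)$ and call the cells of level $k$ *leaves*. From the counts at the start of the stage, define:
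$$e(B)=\frac{S(B)-n|B|}{\ell|B|},\qquad p_l=80\Lambda\sqrt{2^l/n},\quad k_0\le l\le k .$$
Then $|e(B)|\le p_l/2$ at level $l$, and $\sum_lp_l\le1/4$. Moreover, $e(B)$ is the average of $e$ over the two children of $B$.

For a regressor $y$ in the root $B^\circ$, the response is chosen by one of three mutually exclusive rules.

a) For each $l=k_0+1,\dots,k$, with probability $p_l$, consider the cell $B$ of level $l-1$ containing $y$. Select a child $B'$ with probability $\frac12[1+(e(B')-e(B))/p_l]$. Select a leaf uniformly in $B'$ and take an item from it.

b) With probability $\max\{-e(B^\circ),0\}$, draw from $\widehat Q_{B^\circ}$.

c) With the remaining probability, take an item from the leaf containing $y$.

Afterwards, with probability $\max\{e(B^\circ),0\}$, one further item of the leaf containing $y$ is discarded unread. Items are removed in a fixed order within each leaf and are never reused. If an item is missing, or if the next stock violates (4), the procedure returns an arbitrary output.

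**Lemma 5:** *Assume (1) and (3). Starting from an $n$-uniform stock, with $n\le T$, the procedure simulates any design $D'$ of length $n$ with total variation error at most $u(D')+CL^6\sqrt\gamma+T^{-1}$.*

*Proof.* See Appendix 2.1. ∎

The output does not reveal which rule was used. Borrowing with probability $p_l$ therefore costs $p_l^2\omega_{l-1}$ per date, rather than $p_l\omega_{l-1}$. This is the origin of the series $\sum2^k\omega_k$, and thus of the exponent 1/2.

### 4.3 Cutting data with feedback into batches

Data with feedback do not form a stock. In a Markov trajectory, conditioning on the regressors reveals the responses. We therefore fix the composition of each batch before any of its responses is generated.

Let the source design have length $n\le T$. Set $t_0=0$ and:
$$n_j=\lceil(n-t_{j-1})/2\rceil,\qquad t_j=t_{j-1}+n_j,\qquad k_j=k(2n_j).$$
Window $j$ consists of the dates in $(t_{j-1},t_j]$. Let $J$ be the number of indices with $k_j\ge k_0$, so that $J\le2L$. Put $b_0=0$ and, for $1\le j\le J$:
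$$b_j=\lfloor n_{j+1}/2\rfloor,\qquad \nu_j=n_j+b_j-b_{j-1}.$$
Then $n_j/3\le n_{j+1}\le n_j$ and $n_j/2\le\nu_j\le2n_j$.

Identify the cells with the dyadic intervals of $(0,1]$. Let $G_m(B)$ count the points $i/m$, $1\le i\le m$, in the interval associated with $B$. This count is additive, and $|G_m(B)-m|B||\le1$.

At date $t_{j-1}$, for $j\le J$, we open batch $j$. In each cell $B$ of level $k_j$ it has
$$S_j(B)=G_{n_j+b_j}(B)-V_{j-1}(B) \tag{5}$$
slots. Here $V_{j-1}(B)$ is the number of slots of batch $j-1$ in $B$ that are vacant at that date, and $V_0=0$. If one of the numbers (5) is negative, or if they are not $\nu_j$-uniform, we use $G_{\nu_j}$ instead.

A response observed in window $j$ fills a vacant slot of batch $j-1$ whose cell contains its regressor, if there is one. Failing that, it fills such a slot of batch $j$. Otherwise it is left unassigned.

If all batches are eventually full, we use batch $j$ as a stock to generate the next $\nu_j$ dates of the target design, for $j=1,\dots,J$. The number of remaining dates is $n-t_J-b_J\le2n_{J+1}<M2^{k_0}$, and they are served by the pilot laws. If some batch is not full, the output is arbitrary.

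**Lemma 6:** *Assume (1) and (3). For any designs $D,D'$ of length $n\le T$, this procedure converts $P_D$ into $P_{D'}$ with total variation error at most:*
$$u(D)+CL\,u(D')+CL^7\sqrt\gamma+CL/T.$$

*Proof.* See Appendix 2.2. ∎

## 5 Concluding remarks

Under A.1–A.3 and with a known margin, the time series and cross-sectional frameworks are asymptotically the same statistical problem. With an unknown margin they differ by one marginal sample. For Hölder copula densities bounded away from zero, the equivalence holds exactly when one argument has smoothness above 1/2.

The results have limits. Proposition 1 concerns a scalar lagged value, and we do not determine the threshold for several lags. Assumption A.2 must hold up to the boundary, which excludes, for instance, the Clayton copula and the Gaussian copula with nonzero correlation. Finally, the rate and the constants have not been optimized, and the kernels are not proposed for use at moderate sample sizes.

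## Appendix 1
## The proportional hazard copula

Let $0<a_-\le a\le a_+$. Under $Q_y$, the variable $H_0(X)$ is exponential with rate $a(y)$. Writing $a=a(y)$ and $a'=a(y')$, we obtain for $2a'>a$:
$$\chi^2(Q_{y'}\Vert Q_y)=\frac{(a'-a)^2}{a(2a'-a)} .$$
This gives A.2. The bound $c(x,y)\ge a_-h_0(x)e^{-a_+H_0(x)}$ is a Doeblin minorization of mass $a_-/a_+$, which gives A.1.

Next, $\int e^{-a(v)H_0(x)}dv=1-x$ and $1/h_0(x)=\int a(v)e^{-a(v)H_0(x)}dv$. Hence:
$$\frac1{a_+(1-x)}\le h_0(x)\le\frac1{a_-(1-x)},\qquad 0\le h_0'\le a_+h_0^2 .$$
It follows that $|\partial c/\partial x|\le C(1-x)^{-2}$. Also $Q_y(X<\eta)\le C\eta$ and $Q_y(X>1-\eta)\le\eta^{a_-/a_+}$. Thus A.3 holds.

## Appendix 2
## Proofs of the equivalence results

We write KL for the Kullback–Leibler divergence. We use its chain rule, its convexity, and the inequalities $2\,\mathrm{TV}^2\le\mathrm{KL}\le\chi^2$.

We also use the inequality of Freedman (1975). If a martingale $Z$ starts at zero, has increments bounded by $b$, and has total conditional variance $W$, then:
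$$P(|Z_n|>z,\ W\le w)\le2\exp\{-z^2/(2w+2bz/3)\}.$$

### A.2.1 Proof of Lemma 5

**i) An auxiliary procedure**

For the analysis, modify the procedure in two ways.

- If an item is required from an empty leaf, create a fresh one with law $Q_y$, for a fixed $y$ in that leaf, and let the count become negative.
- If a stage ends with a negative count, or with a stock violating (4) for the remaining length, draw all later responses from the true laws $Q_{Y_t}$.

Call either event a failure. The actual and auxiliary procedures can be coupled so that they agree when there is no failure. Let $P^*$ be the law of the auxiliary output.

**ii) Distance to the target**

Consider a date of a stage that uses the stock. Condition on the past of the procedure, including its random choices, and on $Y_t=y$. Unread items still have their original independent laws, because no choice has depended on their values. The response therefore has law:
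$$\widetilde Q=\Big(1-p-\sum_{l>k_0}p_l\Big)Q_{y'}+\sum_{l>k_0}p_lQ^{(l)}+p\,\widehat Q_{B^\circ}.$$
Here $p\le p_{k_0}$, and $y'$ lies in the leaf of $y$. Each $Q^{(l)}$ is a mixture of laws $Q_z$, with $z$ in the cell of level $l-1$ containing $y$. The triangle inequality in $L^2(Q_y)$ gives:
$$\chi^2(\widetilde Q\Vert Q_y)^{1/2}\le\sqrt{\omega_k}+\sum_{l=k_0+1}^kp_l\sqrt{\omega_{l-1}}+p_{k_0}\sqrt r .$$
We have $n\le2M2^k$ and $np_l^2=6400\Lambda^22^l$. The right side has $O(L)$ terms, so the Cauchy–Schwarz inequality yields $n\chi^2(\widetilde Q\Vert Q_y)\le CL\Lambda^2\gamma$.

By convexity, the same bound holds when we condition only on the past output and on $Y_t$. The regressors follow the target rule and contribute no divergence. There are at most $2L$ stages, and the final pilot draws contribute at most $M2^{k_0}r$. The chain rule gives $\mathrm{KL}(P^*\Vert P_{D'})\le CL^2\Lambda^2\gamma$. Therefore:
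$$\mathrm{TV}(P^*,P_{D'})\le CL^6\sqrt\gamma. \tag{a.1}$$

**iii) Probability of failure**

Consider a stage that starts before any failure. Let $B$ be a cell of level $j\in[k_0,k]$, with ancestors $B_{k_0}\supset\dots\supset B_j=B$. Given the regressor $y$, the expected number of items removed from $B$ at one date is:
$$g_B(y)=\Big[1+e(B_{k_0})-\sum_{l=k_0+1}^jp_l\Big]1_{y\in B}+\sum_{l=k_0+1}^j\big[p_l+e(B_l)-e(B_{l-1})\big]\frac{|B|}{|B_{l-1}|}1_{y\in B_{l-1}}.$$
Rule a) with $l>j$ does not appear, since it never crosses the boundary of $B$.

If each indicator $1_{y\in B'}$ is replaced by $|B'|$, this expression telescopes to $|B|[1+e(B)]$. Moreover, with $n'=n-\ell$:
$$\ell|B|[1+e(B)]=S(B)-n'|B|.$$
Suppose that the regressors of the stage are balanced. Since $\ell|B|\ge M/2$, condition (2) implies:
$$\Big|\sum_tg_B(Y_t)-S(B)+n'|B|\Big|\le\tfrac52\Lambda\sqrt{\ell|B|}+\sum_l4p_l\Lambda\frac{|B|}{|B_{l-1}|}\sqrt{\ell|B_{l-1}|}\le4\Lambda\sqrt{\ell|B|}.$$
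In particular, $\sum_tg_B(Y_t)\le2\ell|B|$.

At most two items are removed at each date. Hence the number removed from $B$ has conditional variance at most $2g_B(Y_t)$. Consider the event that the regressors are balanced and that total removals from $B$ differ from $\sum_tg_B(Y_t)$ by more than $\Lambda\sqrt{\ell|B|}$. Freedman's inequality, with $w=4\ell|B|$, bounds its probability by $2e^{-\Lambda^2/10}$. The union of these events over cells and stages has probability at most $1/T$.

If the regressors are balanced and none of these events occurs, the counts $S'$ at the end of the stage satisfy:
$$\big|S'(B)-n'|B|\big|\le5\Lambda\sqrt{\ell|B|}\le20\Lambda\sqrt{n'|B|}.$$
They are positive, because $n'|B|\ge M/3$. Counts only decrease, so no item was missing during the stage. The remaining stock is also $n'$-uniform.

By induction over stages, failure has probability at most $P^*(\text{not balanced})+1/T$. The total error is thus at most $u(D')+2\,\mathrm{TV}(P^*,P_{D'})+1/T$, and (a.1) concludes. Q.E.D.

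### A.2.2 Proof of Lemma 6

**i) Balanced regressors fill every batch**

Let $N_j(B)$ count the visits to $B$ in window $j$, and suppose that the source regressors are balanced. For $j\le J$ and cells of level at most $k_j$, put $v_j(B)=G_{n_j+b_j}(B)-N_j(B)$. Since $n_j|B|\ge M/2$, condition (2) gives:
$$\big|v_j(B)-b_j|B|\big|\le3\Lambda\sqrt{n_j|B|}\le n_j|B|/100. \tag{a.2}$$
We have $n_j/7\le b_j\le n_{j+1}/2$ and $n_j\le3n_{j+1}$. Applying (2) to window $j+1$ as well, we deduce:
$$0\le v_j(B)\le0.6\,n_{j+1}|B|\le N_{j+1}(B). \tag{a.3}$$

We show by induction that $V_j=v_j$, with $v_0=0$. Assume $V_{j-1}=v_{j-1}$.

By (a.3), the numbers (5) are nonnegative. For $j\ge2$, inequality (a.2) shows that they differ from $\nu_j|B|$ by at most $1+3\Lambda\sqrt{n_{j-1}|B|}\le10\Lambda\sqrt{\nu_j|B|}$. For $j=1$ they differ from it by at most 1. Hence (5) is indeed used.

By the last inequality of (a.3), applied to the cells of level $k_{j-1}$, window $j$ fills all vacancies of batch $j-1$. In a cell $B$ of level $k_j$, exactly $N_j(B)-V_{j-1}(B)$ responses are then offered to batch $j$. This number equals $S_j(B)-v_j(B)$, and $v_j(B)\ge0$. All of them are accepted, so $V_j=v_j$.

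Finally, (a.3) shows that window $J+1$ fills batch $J$.

**ii) A stack representation**

Choose a point $y_B$ in each cell. Modify the source so that a response assigned to a slot of batch $j$ in cell $B$ has law $Q_{y_B}$ instead of $Q_{Y_t}$. This is well defined, because the assignment is decided before the response is drawn.

Let $\bar P$ be the modified law. At most $2n_j$ responses are assigned to batch $j$, and $2n_j\le2M2^{k_j}$. Therefore:
$$\mathrm{KL}(\bar P\Vert P_D)\le\sum_{j\le J}2n_j\omega_{k_j}\le CL\Lambda^2\gamma. \tag{a.4}$$

Realize $\bar P$ with independent arrays $\xi_{j,B,i}\sim Q_{y_B}$, $i\ge1$. The $i$-th response assigned to $(j,B)$ is $\xi_{j,B,i}$. An independent random element $U$ supplies the randomness of the design and of the unassigned responses.

Let $\mathcal F_{j-1}$ be generated by $U$, by the entire arrays with first index below $j$, and by the randomness used to serve the first $j-1$ blocks of the target. The source history up to $t_{j-1}$ uses no array with first index $j$ or larger. Hence $S_j$ is $\mathcal F_{j-1}$-measurable.

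Define the *virtual batch* $j$ as $\{\xi_{j,B,i}:i\le S_j(B)\}$, whether or not the source reads all these variables. Given $\mathcal F_{j-1}$, it is a stock, and it is $\nu_j$-uniform by construction. By i), the actual and virtual batches coincide when the source regressors are balanced. The serving procedure uses the regressors of the items only through their cells of level at most $k(\nu_j)\le k_j$. Replacing them by the points $y_B$ therefore has no effect on it.

**iii) Serving from the virtual batches**

Run the serving procedure on the virtual batches. The first $j-1$ output blocks are $\mathcal F_{j-1}$-measurable. Given their value $z$, block $j$ of the target is itself a design. Let $u_j(z)$ be its probability of not being balanced.

Apply Lemma 5 conditionally on $\mathcal F_{j-1}$, and then average given $z$. The conditional law of output block $j$ is within $u_j(z)+CL^6\sqrt\gamma+1/T$ of the target conditional law. This also covers the final block, which needs no stock.

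We now replace the conditional laws one at a time. The distance between the joint laws is at most the sum of these bounds, with $z$ averaged under $P_{D'}$. Each $u_j$ has expectation at most $u(D')$. The total is at most:
$$(J+1)\,[u(D')+CL^6\sqrt\gamma+1/T].$$
Returning to the actual batches, and from $\bar P$ to $P_D$, adds at most $u(D)+2\,\mathrm{TV}(\bar P,P_D)$. The result follows from (a.4). Q.E.D.

### A.2.3 Proof of Proposition 4

**Lemma A.1:** *Assume A.3 and (1). From the data of any design $D$ of length between $T/3$ and T, one can compute pilot laws satisfying (3) with $r=C(\omega_{k_0}+4^{-k_0})$, with probability at least $1-u(D)-1/T$. The construction depends only on T, $d$ and the tree.*

**Proof of Lemma A.1:** Put $\tau=4^{-k_0}$ and $\eta=\exp(-L^{3/4})$. Divide $(0,1)^d$ into cubes of side $h=1/\lceil T^{1/(4d)}\rceil$. For a root $B$ visited $N_B$ times, let $\tilde q_B$ be the histogram density of the corresponding responses. Define also:
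$$\bar q_B=N_B^{-1}\sum_{t:\,Y_t\in B}q(\cdot\mid Y_t).$$
Balance implies $N_B\ge T2^{-k_0}/4$.

For each cube $I$, the sum $\sum_t1_{Y_t\in B}[1_{X_t\in I}-Q_{Y_t}(I)]$ is a martingale. With probability at least $1-1/T$, all these sums are bounded in absolute value by $L\sqrt T$. Under balance, A.3 then gives, on the cubes contained in $[\eta,1-\eta]^d$ and for large T:
$$|\tilde q_B-\bar q_B|\le C2^{k_0}LT^{-1/4}+C\eta^{-R}h^\alpha\le\tau.$$

Let $f_B=\max(\tilde q_B-\tau,0)$ on these cubes, and $f_B=0$ elsewhere. Then $f_B\le\bar q_B$. Since $h\le\eta$, we also have $\int f_B\ge1-2\tau-R(2\eta)^\alpha\ge1-3\tau$.

Let $\widehat Q_B$ have density $f_B/\int f_B$, or be uniform if this is undefined. For $y\in B$, convexity and (1) give $\int\bar q_B^2/q(\cdot\mid y)\le1+\omega_{k_0}$. Hence:
$$\chi^2(\widehat Q_B\Vert Q_y)\le\frac{1+\omega_{k_0}}{(1-3\tau)^2}-1\le C(\omega_{k_0}+\tau).\qquad\text{Q.E.D.}$$

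Split the dates into a first half of length $\lfloor T/2\rfloor$ and a second half of length $\lceil T/2\rceil$.

Let $E$ be the following deterministic design of length $\lceil T/2\rceil$. At date $t$ it selects a point of the cell of level $\bar k$ whose binary address is given by the last $\bar k$ binary digits of $t$, read backwards. It visits each cell of level $k$ once in any $2^k$ consecutive dates. Hence $u(E)=0$.

We apply Lemma 6 three times, each time conditionally on the data that provide the pilot laws.

i) Compute pilots from the first half of $D$, and convert its second half into $E$. Up to the error of Lemma 6, we now hold the first half of $D$ and an independent sample from $P_E$.

ii) Compute pilots from that sample, and convert the first half of $D$ into the first half of $D'$.

iii) Compute pilots from the first half of $D'$, and convert the sample from $P_E$ into the continuation of $D'$.

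Kernels contract total variation, so the three errors add. Each may be evaluated under the exact input law of its step. Any segment of a balanced sequence is balanced. The conditional probabilities of imbalance therefore average to at most $u(D)$ or $u(D')$. Outside the exceptional event of Lemma A.1, we have $\gamma\le C(2^{-k_0}+\sum_k2^k\omega_k)$. The terms of order $L/T$ are absorbed in the stated bound. Q.E.D.

### A.2.4 Proof of Proposition 1 and of sufficiency in Proposition 2

**Lemma A.2:** *Consider at most T+1 terms of a stationary real sequence satisfying A.1, with continuous marginal law $\pi$. With probability at least $1-1/T$, for all intervals $B$ and all windows of length $\ell\le T$:*
$$|N(B)-\ell\pi(B)|\le CL^2\big(\sqrt{\ell\pi(B)}+1\big).$$

**Proof of Lemma A.2:** Choose an integer $b=O(L)$ with $\beta(b)\le T^{-4}$, and split the dates by their residue modulo $b$. Each subsequence is within $T\beta(b)$ in total variation of an independent sequence.

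For an independent sequence, apply Bernstein's inequality to the $O(T^4)$ combinations of a window and an interval whose endpoints are quantiles of order $i/T$. This gives the bound with $CL$ in place of $CL^2$, with probability at least $1-T^{-3}$. Any other interval is bracketed by two of these, whose masses differ by at most $2/T$. It remains to sum over the $b$ residues. Q.E.D.

**i) The tree**

Suppose that we hold $m$ values, with $T/L\le m\le T$. They are either independent draws from $F$ or consecutive values of the process. At level $k$, cut $(0,1)$ at their order statistics of ranks $\lfloor im/2^k\rfloor$, $0<i<2^k$. Each cell contains $m|B|$ of these values up to one unit, and $m|B|\ge1$.

On the event of Lemma A.2:
$$\big|m\pi(B)-m|B|\big|\le CL^2\big(\sqrt{m\pi(B)}+1\big).$$
Solving this inequality gives:
$$\pi(B)\le CL^4|B|,\qquad \big|\pi(B)-|B|\big|\le CL^4\sqrt{|B|/m}. \tag{a.5}$$

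The first bound and A.2 allow us to take $\omega_k=C(L^42^{-k})^{2s}$ for all $k\ge k_0$. Since $s>1/2$:
$$\sum_k2^k\omega_k\le CL^{8s}2^{-(2s-1)k_0}. \tag{a.6}$$

By (a.5), any sequence that satisfies the conclusion of Lemma A.2 satisfies (2) with $CL^{9/2}$ in place of $\Lambda$. It is therefore balanced for large T. Lemma A.2 is uniform over intervals, so the sequence need not be independent of the tree.

**ii) Proposition 1 i) and iii)**

In $\mathcal P_T$, let $Z=(Y_1,\dots,Y_T)$. In $\mathcal M_T^+$, let $Z$ consist of $X_0$ followed by the T−1 marginal draws. In both experiments $Z$ is an independent sample of size T from $F$. We build the tree from it.

Given $Z$, both experiments are designs whose rules do not involve the unknown law. The first uses $Y_t=Z_t$. The second uses $Y_1=Z_1$ and then $Y_t=X_{t-1}$. By step i), both are balanced and (a.6) holds, except on events of unconditional probability $O(1/T)$.

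Keep $Z$, apply Proposition 4 in either direction, and average over $Z$. The kernels are measurable in $Z$ by their explicit construction. The error is at most:
$$CL^7\big(2^{-k_0}+L^{8s}2^{-(2s-1)k_0}\big)^{1/2}+CL/T\le Ce^{-\kappa\sqrt L}.$$
Small values of T are covered by enlarging $C$. This proves i). When $F$ is known, the marginal draws can be simulated or discarded, which proves iii).

**iii) Proposition 1 ii)**

Condition on $X_0,\dots,X_m$, and build the tree from $X_1,\dots,X_m$. We use Proposition 4 with $T-m$ in place of T, which only changes constants in the bounds above. The continuation of the trajectory is balanced with unconditional probability $1-O(1/T)$, by step i).

The resampled regressors are conditionally independent. Each falls in a cell $B$ with a probability within $1/m$ of $|B|$. Since $\ell/m\le L$, Bernstein's inequality and a union bound show that they too are balanced with probability $1-O(1/T)$. We conclude as before.

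**iv) Sufficiency in Proposition 2**

If $s_2>1/2$, apply Proposition 1 iii) to Example i). If $s_1>1/2$, reverse the trajectory and exchange the coordinates of each pair. These operations are invertible, and in both experiments they replace $c(x,y)$ by $c(y,x)$. We are then back in the first case. Q.E.D.

## Appendix 3
## Lower bounds

Let $\varphi:[0,1]\to[-1,1]$ be Lipschitz, with $\varphi(0)=0$ and $\varphi(1-x)=-\varphi(x)$. Choose it so that $|\varphi|=1$ on a set of measure at least 0.99.

Divide $[0,1]$ into $K$ equal intervals, called *vertices*. An *edge* is an ordered pair of vertices, and $e(x,y)$ is the edge containing $(x,y)$. Put $\varphi_K(x)=\varphi(Kx \bmod 1)$. For signs $\theta_e=\pm1$, define:
$$c_\theta(x,y)=1+\varepsilon\,\theta_{e(x,y)}\,\varphi_K(x)\varphi_K(y).$$
This is a copula density. In each argument, its increment over a distance $h$ is at most $C\varepsilon\min(1,Kh)$. Hence it belongs to $\mathcal C(s,s)$ when $\varepsilon=\kappa_0K^{-s}$, for a small constant $\kappa_0>0$.

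Give $\theta$ the uniform prior. In each of $\mathcal M_T$, $\mathcal P_T$ and $\mathcal G_T$, the likelihood factorizes over edges. The signs are thus independent a posteriori. Let $\mu_e$ be their posterior means. In the first two experiments, with $Y_t=X_{t-1}$ for the trajectory:
$$\mu_e=\tanh\Big(\sum_{t:\,e(X_t,Y_t)=e}\operatorname{artanh}\big[\varepsilon\varphi_K(X_t)\varphi_K(Y_t)\big]\Big).$$
Therefore $|\mu_e|$ is at most $\varepsilon$ times the number of observations of $e$. It equals $\varepsilon$ if $e$ is observed once, with $|\varphi_K(X_t)\varphi_K(Y_t)|=1$.

Consider the following decision problem. The statistician selects a set $E$ of T edges from a prescribed collection, and signs $\sigma_e$. The choice wins if $\sum_{e\in E}\sigma_e\theta_e>0$. Suppose that $\max_e|\mu_e|=o_p(1)$. By the Berry–Esseen theorem, the best posterior winning probability is:
$$\Phi\Big(T^{-1/2}\max_E\sum_{e\in E}|\mu_e|\Big)+o_p(1), \tag{a.7}$$
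where $\Phi$ is the standard normal c.d.f. If the optimal winning probability in $\mathcal E'$ exceeds that in $\mathcal E$, the difference is a lower bound for $\delta(\mathcal E,\mathcal E')$.

### A.3.1 Necessity in Proposition 2

It suffices to treat $\mathcal C(1/2,1/2)$, which is contained in all the classes concerned. Take $K=1000T$, so that $b=\varepsilon\sqrt T$ is a positive constant.

For each observed value $x$, consider its vertex together with $|\varphi_K(x)|$. By the antisymmetry of $\varphi$, these variables are independent and have the same law as for uniform observations. This holds in both experiments and for every $\theta$. In particular, no vertex contains more than $O_p(\log T)$ values, and (a.7) applies.

Call a value *regular* if it is alone in its vertex and $|\varphi_K(x)|=1$. A given value is irregular with probability at most 0.012. Changing one value changes the number of irregular values by a bounded amount, so this number has variance $O(T)$.

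Call an observed edge regular if both its values are. With probability tending to one, at least $0.95T$ observed edges are regular, in either experiment. They are distinct and satisfy $|\mu_e|=\varepsilon$. All other edges together contribute at most $0.05T\varepsilon$ to $\sum_e|\mu_e|$.

**i) A problem in which the trajectory is better**

Allow the sets of T edges that touch at most T+1 vertices. For the trajectory, the regular edges can be completed to such a set. The maximum in (a.7) is thus at least $0.95T\varepsilon$.

For independent pairs, each regular edge has two vertices of its own. An allowed set contains at most $(T+1)/2$ of them, so the maximum is at most $0.6T\varepsilon$ for large T. Hence:
$$\liminf\delta(\mathcal P_T,\mathcal M_T)\ge\Phi(0.95b)-\Phi(0.6b)>0.$$

**ii) A problem in which the pairs are better**

Allow the sets of T edges no two of which share a vertex. For independent pairs, the regular edges can be completed to such a set, and the maximum is at least $0.95T\varepsilon$.

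In the trajectory, consecutive edges share a vertex. An allowed set contains at most $\lceil T/2\rceil$ regular edges, and the maximum is at most $0.6T\varepsilon$. The same lower bound follows for $\delta(\mathcal M_T,\mathcal P_T)$. Q.E.D.

### A.3.2 Proof of Proposition 3

Every class contains $\mathcal C(1,1)$, on which $\Delta(\mathcal M_T,\mathcal P_T)\to0$. It is therefore enough to separate $\mathcal P_T$ from $\mathcal G_T$ on $\mathcal C(1,1)$.

Take $K=\lceil z\sqrt T\rceil$ for a constant $z\ge10$, and $\varepsilon=\kappa_0/K$. Then $\varepsilon\sqrt T\to b=\kappa_0/z$. Allow all sets of T edges.

In $\mathcal P_T$, the observed edges are independent and uniform. A given one is repeated with probability at most $z^{-2}$, and the largest multiplicity is $O_p(\log T)$. Moreover, $|\varphi_K(X_t)\varphi_K(Y_t)|=1$ with probability at least 0.98. As above, the winning probability is at least $\Phi(0.95b)+o(1)$.

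In $\mathcal G_T$, the drift on the square $e$ has the form $w_e+\theta_ev_e$. The functions $w_e$ and $v_e$ are known, and $\Vert v_e\Vert_2\le2\varepsilon\sqrt T/K\le2\varepsilon/z$. Thus $\mu_e=\tanh\zeta_e$, where $\zeta_e$ given $\theta$ is normal with mean $\theta_e\Vert v_e\Vert_2^2$ and variance $\Vert v_e\Vert_2^2$. It follows that:
$$\mathbb E\sum_e\mu_e^4\le CK^2\varepsilon^4z^{-4}\le CT\varepsilon^4z^{-2}\to0.$$
Hence (a.7) applies. Hölder's inequality gives:
$$\mathbb E\max_E\sum_{e\in E}|\mu_e|\le T^{3/4}\Big(\mathbb E\sum_e\mu_e^4\Big)^{1/4}\le CT\varepsilon z^{-1/2},$$
where $C$ is an absolute constant. Since $\Phi$ is concave on $[0,\infty)$, the winning probability is at most $\Phi(Cbz^{-1/2})+o(1)$. Choosing $z$ so that $Cz^{-1/2}<0.95$ proves $\liminf\delta(\mathcal G_T,\mathcal P_T)>0$. Q.E.D.

## References

Ajtai, M., Komlós, J., and G. Tusnády, 1984, On optimal matchings, Combinatorica 4, 259-264.

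Axelrod, B., Garg, S., Sharan, V., and G. Valiant, 2020, Sample amplification: increasing dataset size even when learning is impossible, Proceedings of the International Conference on Machine Learning.

Billingsley, P., 1961, Statistical methods in Markov chains, Annals of Mathematical Statistics 32, 12-40.

Brown, L. D., Cai, T. T., Low, M. G., and C.-H. Zhang, 2002, Asymptotic equivalence theory for nonparametric regression with random design, Annals of Statistics 30, 688-707.

Brown, L. D., and M. G. Low, 1996, Asymptotic equivalence of nonparametric regression and white noise, Annals of Statistics 24, 2384-2398.

Brown, L. D., and C.-H. Zhang, 1998, Asymptotic nonequivalence of nonparametric experiments when the smoothness index is 1/2, Annals of Statistics 26, 279-287.

Daskalakis, C., Dikkala, N., and N. Gravin, 2018, Testing symmetric Markov chains from a single trajectory, Proceedings of the Conference on Learning Theory.

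Freedman, D. A., 1975, On tail probabilities for martingales, Annals of Probability 3, 100-118.

Gagliardini, P., and C. Gouriéroux, 2005, An efficient nonparametric estimator for models with nonlinear dependence, Working Paper, version of March 2005.

Grama, I. G., and M. H. Neumann, 2006, Asymptotic equivalence of nonparametric autoregression and nonparametric regression, Annals of Statistics 34, 1701-1732.

Gupta, A., Guruganesh, G., Peng, B., and D. Wajc, 2019, Stochastic online metric matching, Proceedings of the International Colloquium on Automata, Languages and Programming.

Jirak, M., Meister, A., and A. Rohde, 2026, Asymptotic equivalence for nonparametric additive regression, arXiv:2602.10274.

Le Cam, L., 1974, On the information contained in additional observations, Annals of Statistics 2, 630-649.

Low, M. G., and H. H. Zhou, 2007, A complement to Le Cam's theorem, Annals of Statistics 35, 1146-1165.

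Neumann, M. H., 1998, Strong approximation of density estimators from weakly dependent observations by density estimators from independent observations, Annals of Statistics 26, 2014-2048.

Neumann, M. H., and J.-P. Kreiss, 1998, Regression-type inference in nonparametric autoregression, Annals of Statistics 26, 1570-1613.

Nussbaum, M., 1996, Asymptotic equivalence of density estimation and Gaussian white noise, Annals of Statistics 24, 2399-2430.

Ray, K., and J. Schmidt-Hieber, 2018, The Le Cam distance between density estimation, Poisson processes and Gaussian white noise, Mathematical Statistics and Learning 1, 101-170.

Reiß, M., 2008, Asymptotic equivalence for nonparametric regression with multivariate and random design, Annals of Statistics 36, 1957-1982.

Robinson, P. M., 1983, Nonparametric estimators for time series, Journal of Time Series Analysis 4, 185-207.
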